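# Minimax Cost of Data-driven Weights in Random Integration Tests for Uncorrelatedness of High-dimensional Normal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the benefit of a well-chosen weighting matrix $W$ can be recovered from the data in the uncorrelatedness test of Huang and Song (2026). For a prespecified $W$, that test needs a signal $nD(W)$ of constant order, where $D(W)$ is a weighted RV coefficient. We find the order of $\sup_W nD(W)$ that is necessary and sufficient for detection when the best $W$ is unknown. The two $p$-dimensional vectors are jointly normal, their variance matrices have eigenvalues between known positive constants, and $n$ and $p$ diverge at any relative speed. For diagonal weighting matrices, the order is $p^{3/8}(\log\log p)^{1/4}$ when $p\le n^2$, and it changes form at $p=n^2$ and at $p=n^3/\log n$. The order is $1$ for exchangeable weights and $\min(n,p)$ for all random integration weights. Our optimal test for diagonal weights is an exhaustive search. Polynomial statistics of logarithmic degree need a signal of order at least $\min(n,\sqrt p)$, up to logarithmic factors, and a polynomial-time test attains this order up to such factors.

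## 1 Introduction

Many tests for high-dimensional data estimate a squared $\mathscr L_2$ norm. Examples include the mean test of Chen and Qin (2010) and tests of association based on the RV coefficient (Escoufier, 1973). Distance- and kernel-based independence tests often behave like RV tests when the dimension is large (Székely and Rizzo, 2013; Zhu et al., 2020). Random integration (Jiang et al., 2023, 2024) inserts into the norm a weighting matrix $W=B+aa'$, where $B$ is diagonal.

Huang and Song (2026) applied this idea to the cross-covariance matrix of paired data. They showed that power is governed by a single quantity $nD(W)$, which a suitable $W$ can increase, and they left the data-driven selection of $W$ open. We ask what any selection rule can achieve. Given a family of weighting matrices, how large must the best value of $nD(W)$ be before a test that is not told $W$ detects the dependence? We call this order the *cost* of the family.

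The cost of adaptation can be small: for unknown smoothness it is only a power of an iterated logarithm (Spokoiny, 1996). For cross-covariance matrices, Ramdas et al. (2016) proved the lower bound that corresponds to the single weight $W=I_p$. Li (2026) studied the selection of a regularization parameter in canonical correlation tests. For two-sample mean tests, Wang (2026) showed that the best direction of a rank-one weight cannot be matched uniformly. To our knowledge, the cost of the diagonal part $B$ has not been determined.

The work closest to ours in technique concerns planted submatrices in independent normal noise. Butucea and Ingster (2013) treated balanced blocks, Knight and Chhor (2026) found the rate for every block shape, and Zheng and Wang (2026) obtained adaptive rates for several heterogeneous blocks. Cai and Wu (2020) studied detection of sparse matrices in spectral norm. Our scan statistic is modeled on the Bonferroni-corrected truncated chi-square statistic of Knight and Chhor (2026), which builds on Collier et al. (2017). For $p\le n^2$, our least favorable block has the shape at which the three terms of their rate have equal order.

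Those theorems do not cover the present problem. Our alternatives need not be sparse or have block structure. Moreover, sample cross-covariances are dependent and the joint covariance matrix must be positive semidefinite, which changes the rate when $p>n^2$.

Our results concern jointly normal data with marginal eigenvalues between known positive constants. Put

$$m=\min(n,\sqrt p),\qquad L=\log\Big(e+\frac{p\log p}{m^2}\Big),\qquad \psi=\min\{n,(pmL)^{1/4}\},\tag{1.1}$$

so that

$$\psi\asymp\begin{cases}p^{3/8}(\log\log p)^{1/4},& p\le n^2,\\ \{np\log(p\log p/n^2)\}^{1/4},& n^2<p\le n^3/\log n,\\ n,& p>n^3/\log n.\end{cases}$$

First, the cost of diagonal weights is at least of order $\psi$, even with known means and identity variance matrices. Second, an explicit test attains $\psi$ with unknown means and variance matrices, so the order is exact, including the iterated logarithm. Third, exchangeable weights cost only a constant, whereas the full family costs $\min(n,p)$. Finally, for diagonal weights, polynomial statistics of logarithmic degree need a signal of order $\min(n,\sqrt p)$ up to logarithmic factors.

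Section 2 describes the problem and constructs the test. Section 3 states the lower bound, the matching upper bound and the comparisons. Section 4 concludes, and the supplementary material contains all proofs. We write $[p]=\{1,\ldots,p\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the Hadamard product.

## 2 Testing procedures

Let $(X_i,Y_i)$, $i\in[n]$, be independent copies of a pair of $p$-dimensional vectors. Their variance matrices are $\Sigma_1,\Sigma_2$ and their cross-covariance matrix is $\Sigma=(\sigma_{ij})$. The null hypothesis is $\mathcal H_0:\Sigma=0$. Define

$$D(W)=\frac{\operatorname{tr}(W\Sigma W\Sigma')}{\sqrt{v_1v_2}},\qquad v_i=\operatorname{tr}((W\Sigma_i)^2).$$

Huang and Song (2026) work in a linear factor model that contains all nondegenerate normal laws. They assume

$$v_i\to\infty,\quad \operatorname{tr}((W\Sigma_i)^4)=o(v_i^2),\quad D(W)\to0,\quad n\operatorname{tr}(W\Sigma_1W\Sigma W\Sigma_2W\Sigma')=o(v_1v_2).\tag{2.1}$$

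Their Theorem 3.3 then gives the power of their test $\hat T_n(W)$ at nominal level $\alpha$ as

$$\Phi\big(\sqrt{n(n-1)/2}\,D(W)-z_{1-\alpha}\big)+o(1).\tag{2.2}$$

We consider three families of their weighting matrices:

$$\mathcal W_{\rm ex}=\{b^2I_p+a^21_p1_p':b>0,\ a\in\mathbb R\},\qquad \mathcal W_{\rm diag}=\{\operatorname{diag}(w):\text{all }w_i>0\},$$
$$\mathcal W_{\rm all}=\{B+aa':B\in\mathcal W_{\rm diag},\ a\in\mathbb R^p\}.$$

Write $D(\mathcal W)=\sup_{W\in\mathcal W}D(W)$. For $W=\operatorname{diag}(w)$, the numerator of $D(W)$ is $w'(\Sigma\circ\Sigma)w$. We therefore build a test that detects a large spectral norm of $\Sigma\circ\Sigma$.

Let $N=\lfloor n/4\rfloor$. Take differences of disjoint pairs of observations and divide them by $\sqrt2$. This gives two independent centered samples of size $N$, with $N\times p$ data matrices $(\mathbf X,\mathbf Y)$ and $(\tilde{\mathbf X},\tilde{\mathbf Y})$. Set

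$$Z=N^{-1}(\mathbf X'\mathbf Y)\circ(\tilde{\mathbf X}'\tilde{\mathbf Y}),\qquad M=\mathbb EZ=N\,\Sigma\circ\Sigma.$$

For $S\subset[p]$ with $|S|=k$, define

$$\xi_j(S)=k^{-1/2}\sum_{i\in S}Z_{ij},\qquad c_j(S)=k^{-1/2}\sum_{i\in S}M_{ij}.$$

For normal data, each $\xi_j(S)$ is symmetric under $\mathcal H_0$. Odd functions of it are thus centered without any knowledge of $\Sigma_1$ or $\Sigma_2$.

Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put

$$x_k=\frac{k\log p}{m},\qquad \tau_k=16\sqrt{\log(e+x_k)},\qquad H_k=3k\log p.$$

Let $f_k$ be the odd function with

$$f_k(x)=\chi(x/\tau_k)\Big(\frac1{x^2}+\frac1{x\sqrt k}+\frac1N\Big)^{-1},\qquad x>0.$$

Let $\mathbf X_S$ consist of the columns of $\mathbf X$ indexed by $S$. Take $g,\tilde g\sim\mathcal N(0,I_N)$, independent of each other and of the data, and define

$$\xi^\circ(S)=\frac{g'\mathbf X_S\tilde{\mathbf X}_S'\tilde g}{N\sqrt k},\qquad V(S)=\mathbb E\Big[\cosh\frac{f_k(\xi^\circ(S))}{128}-1\,\Big|\,\mathbf X,\tilde{\mathbf X}\Big].$$

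The quantity $V(S)$ is a function of the data alone.

Let $k_0=\lceil\log^2p\rceil$ and $k_1=\lceil p/\psi\rceil$. Let $K$ be a constant, and let $\kappa$ be the eigenvalue bound in Assumption 3.1 below. If $\psi<n$, the test $\Psi_n$ rejects when one of the following holds, either as written or with the roles of $X$ and $Y$ exchanged.

- **(R1)** $\sum_{i,j}Z_{ij}>Kp$.
- **(R2)** $p\le N^2$ and $\sum_j\xi_j([p])^3>K\sqrt p$.
- **(R3)** For some $k_0\le k\le k_1$ and some $S,J\subset[p]$ with $|S|=k$ and $|J|\in\{k,p\}$,
$$\sum_{j\in J}f_k(\xi_j(S))>256\kappa\big\{\sqrt{|J|V(S)H_k}+H_k\big\}.$$

If $\psi=n$, the test never rejects. In that regime only the lower bound has content.

## 3 Asymptotic theory

We work under the following assumption.

**Assumption 3.1.** The pair $(X,Y)$ is jointly normal, and $\kappa^{-1}I_p\preceq\Sigma_i\preceq I_p$ for $i=1,2$, where $\kappa\ge1$ is a known constant. The means, $\Sigma_1$, $\Sigma_2$ and $\Sigma$ are unknown.

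Any known upper bound on the eigenvalues can be reduced to $1$ by a change of units, which leaves $D(W)$ unchanged. The assumption implies $\|\Sigma\|\le1$ and $v_i\ge\kappa^{-2}\|W\|_F^2$. In particular, the row and column sums of $\Sigma\circ\Sigma$ are at most $1$, and

$$D(\mathcal W_{\rm diag})\le\kappa^2\|\Sigma\circ\Sigma\|\le\kappa^2.\tag{3.1}$$

We say that $\mathcal W$ has *cost* $t=t_{n,p}$ if, for all $\alpha,\beta\in(0,1)$, there are positive constants $c,C,n_0$, depending only on $(\alpha,\beta,\kappa)$, such that both of the following hold within Assumption 3.1 whenever $\min(n,p)\ge n_0$.

1. Every level-$\alpha$ test has power at most $\alpha+\beta$ at some distribution with $nD(\mathcal W)\ge ct$.
2. Some level-$\alpha$ test has power at least $1-\beta$ at every distribution with $nD(\mathcal W)\ge Ct$.

### 3.1 Asymptotic lower bound

**Theorem 3.1.** *For every $\beta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $\min(n,p)\ge n_0$, and take any test with rejection probability at most $\alpha$ under $\mathcal N(0,I_{2p})$. Then its power is at most $\alpha+\beta$ at some centered normal distribution with $\Sigma_1=\Sigma_2=I_p$ and*

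$$nD(\mathcal W_{\rm diag})\ge c\psi .$$

The theorem covers every way of selecting $W$ and calibrating the resulting statistic. It also applies to every model containing these normal laws, including that of Huang and Song (2026). Their test detects the same alternatives once it is given the right weight.

**Corollary 3.1.** *Suppose $n,p\to\infty$ and $\psi=o(n)$. The distributions in Theorem 3.1 can be chosen so that some $W\in\mathcal W_{\rm diag}$ satisfies (2.1) and the power of $\hat T_n(W)$ tends to one.*

The following heuristic explains the rate. Suppose $n\sigma_{ij}^2\approx\theta$ on a $k\times l$ block with $k\le l$, so that the best diagonal weight has signal of order $\theta\sqrt{kl}$. Three constraints keep the block hidden.

- The total sum misses it if $kl\theta\lesssim p$.
- The row sums miss it if $l\theta\lesssim\sqrt p$, and positive semidefiniteness requires $l\theta\le n$. Together these give $l\theta\lesssim m$.
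- A scan over sets of rows misses it if $k\theta^2\lesssim L$.

The product of the three constraints is $(\theta\sqrt{kl})^4\lesssim pmL$. Equality in all three gives $k\asymp p/m$ and $l\asymp\sqrt{pm/L}$. The proof plants a random matrix of this shape with orthogonal rows.

### 3.2 Asymptotic power

**Theorem 3.2.** *Suppose Assumption 3.1 holds, and let $\alpha,\beta\in(0,1)$. There are constants $K=K(\alpha,\kappa)$, $C=C(\alpha,\beta,\kappa)$ and $n_0=n_0(\alpha,\beta,\kappa)$ such that, for $\min(n,p)\ge n_0$, the test $\Psi_n$ has level $\alpha$ and has power at least $1-\beta$ whenever*

$$n\|\Sigma\circ\Sigma\|\ge C\psi.$$

*Consequently, $\mathcal W_{\rm diag}$ has cost $\psi$.*

No structure is imposed on $\Sigma$. By comparison, the choice $W=I_p$ can lose a factor $p$ in signal. Indeed, if $\Sigma_1=\Sigma_2=I_p$ and $\sigma_{11}$ is the only nonzero entry of $\Sigma$, then $D(\mathcal W_{\rm diag})=pD(I_p)$.

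The other two families lie at the two extremes.

**Theorem 3.3.** *Suppose Assumption 3.1 holds. Then $\mathcal W_{\rm ex}$ has cost $1$, and $\mathcal W_{\rm all}$ has cost $\min(n,p)$.*

Thus the ratio $a/b$, which Huang and Song (2026) vary in their simulations, can be left unspecified at the loss of a constant factor. For the full family, an unweighted test is already optimal in order. Theorem 3.3 is elementary, and its second lower bound is the rank-one argument of Ramdas et al. (2016).

Rule (R3) examines a superpolynomial number of sets. The last result describes what simpler statistics achieve, using the low-degree framework surveyed by Kunisky et al. (2019).

**Theorem 3.4.**

*(1) Suppose Assumption 3.1 holds, and let $\alpha,\beta\in(0,1)$. For large $\min(n,p)$, a level-$\alpha$ test computable in $O(np^2)$ operations has power at least $1-\beta$ whenever $nD(\mathcal W_{\rm diag})\ge C\sqrt{p\log p}$, where $C=C(\beta,\kappa)$.*

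*(2) There are absolute constants $\varepsilon_0,C>0$ such that the following holds for $p\ge16$, $n,d\ge1$ and $0<\varepsilon\le\varepsilon_0$. There is a prior $\pi$ on centered normal laws with $\Sigma_1=\Sigma_2=I_p$ and*

$$nD(\mathcal W_{\rm diag})\ge\frac{\varepsilon}{6}\min\big(n,\ d^{-3/2}\sqrt p\big)$$

*for which every polynomial $T$ of degree at most $d$ in the data satisfies*

$$(\mathbb E_\pi T-\mathbb E_0T)^2\le C\varepsilon\operatorname{Var}_0(T).$$

*The subscript $0$ refers to sampling from $\mathcal N(0,I_{2p})$.*

For $p\le n^2$ and $d=O(\log p)$, the exponent is therefore $1/2$ rather than $3/8$. This is evidence of a computational gap like the one in submatrix detection (Ma and Wu, 2015). It is not a proof of hardness for all algorithms.

## 4 Conclusion

This paper finds the cost of not knowing the weighting matrix for three families of random integration tests, for normal data with bounded marginal spectra. Exchangeable weights cost a constant, diagonal weights cost $\psi$, and unrestricted weights cost $\min(n,p)$. The lower bounds carry over to any larger model.

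The sharp constants remain open. So do the matching upper bounds for non-normal data or unbounded marginal spectra.

---

# Supplementary Material

## A Preliminary lemmas

The constant $C$ may change from line to line and depends at most on $(\alpha,\beta,\kappa)$. We use the following known facts.

- **(F1)** For polynomials of bounded degree in jointly normal variables, the $L^q$ norms with $1\le q<\infty$ are equivalent. The constants depend only on $q$ and the degree (Janson, 1997, Chapter 5).
- **(F2)** If $G$ is normal with variance matrix $\preceq I$, then $\operatorname{Var}F(G)\le\mathbb E\|\nabla F(G)\|^2$. This is the Gaussian Poincaré inequality.
- **(F3)** Let $G_1,\ldots,G_r$ be centered, jointly normal vectors with joint variance matrix $\preceq\kappa\operatorname{diag}(\operatorname{Var}G_1,\ldots,\operatorname{Var}G_r)$. Then $\mathbb E\prod_jF_j(G_j)\le\prod_j\{\mathbb EF_j(G_j)^\kappa\}^{1/\kappa}$ for measurable $F_j\ge0$ (Chen et al., 2015, Theorem 1(i)).
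- **(F4)** Let $U$ be Haar distributed on $SO(l)$, $l\ge3$, and let $F$ be $\lambda$-Lipschitz for $\|\cdot\|_F$. Then $\mathbb Ee^{F(U)-\mathbb EF(U)}\le e^{C_0\lambda^2/l}$ for an absolute constant $C_0$ (Meckes, 2019, Chapter 5).
- **(F5)** Let $u$ be uniform on the unit sphere of $\mathbb R^l$ and let $r<l$. Then $\mathbb P(\sum_{i\le r}u_i^2>4r/l)\le e^{-r/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2).
- **(F6)** If $J$ is a uniform $l$-subset of $[p]$, then $\mathbb E\exp(\sum_{j\in J}t_j)\le\exp\{(l/p)\sum_{j=1}^p(e^{t_j}-1)\}$. This follows by comparison with sampling with replacement (Hoeffding, 1963, Theorem 4).

For $\|\Sigma\|<1$, consider $n$ centered normal observations with $\Sigma_1=\Sigma_2=I_p$ and cross-covariance $\Sigma$. Let $\Lambda_\Sigma$ be their likelihood ratio with respect to $\Sigma=0$. The first lemma is the usual second moment bound (Ingster and Suslina, 2003).

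**Lemma A.1.** *We have $\mathbb E_0\Lambda_\Sigma\Lambda_{\tilde\Sigma}=\det(I_p-\Sigma\tilde\Sigma')^{-n}$. If $\Sigma,\tilde\Sigma$ are independent draws from a prior, then any test of size at most $\alpha$ has average power at most*

$$\alpha+\{\mathbb E\det(I_p-\Sigma\tilde\Sigma')^{-n}-1\}^{1/2}.$$

**Proof.** Write the joint variance matrices as $I+\Delta$ and $I+\tilde\Delta$. The matrix $\Omega=(I+\Delta)^{-1}+(I+\tilde\Delta)^{-1}-I$ is positive definite, since $\|\Delta\|,\|\tilde\Delta\|<1$. For one observation, the normal integral equals

$$\det\{(I+\Delta)\Omega(I+\tilde\Delta)\}^{-1/2}=\det(I-\Delta\tilde\Delta)^{-1/2}.$$

Since $\Delta\tilde\Delta=\operatorname{diag}(\Sigma\tilde\Sigma',\Sigma'\tilde\Sigma)$, the identity follows. The power bound is the Cauchy–Schwarz inequality. ∎

The next lemma allows $p$ to be much larger than $n$ in the lower bounds.

**Lemma A.2.** *Let $U$ be Haar distributed on $SO(l)$, $l\ge3$. Let $A$ be a singular complex $l\times l$ matrix with $\|A\|\le1/2$. With $K_0=8C_0$,*

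$$\mathbb E|\det(I-UA)|^{-n}\le\exp(K_0n^2\|A\|_F^2/l).$$

**Proof.** Expand $\det(I-UA)$ in the principal minors of $UA$. The full minor is zero. For a nonempty proper index set, change the signs of one row of $U$ inside the set and one row outside it. This preserves Haar measure and negates the minor. Hence $\mathbb E\det(I-UA)=1$.

Let $F(U)=\log|\det(I-UA)|$. On the convex set of real matrices with norm at most $1$, the derivative of $F$ in direction $E$ is at most

$$|\operatorname{tr}\{A(I-UA)^{-1}E\}|\le2\|A\|_F\|E\|_F$$

in absolute value. Put $v=4C_0\|A\|_F^2/l$. By (F4), $1\le\mathbb Ee^F\le e^{\mathbb EF+v}$, so $-\mathbb EF\le v$. A second use of (F4) gives

$$\mathbb Ee^{-nF}\le e^{-n\mathbb EF+n^2v}\le e^{2n^2v}.\qquad∎$$

**Lemma A.3.** *Suppose Assumption 3.1 holds, and let $P_1,P_2$ be orthogonal projections of ranks $k,l$. The statistic*

$$T(P_1,P_2)=N^{-1}\operatorname{tr}(P_1\mathbf X'\mathbf YP_2\tilde{\mathbf Y}'\tilde{\mathbf X})$$

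*has mean $\mu=N\|P_1\Sigma P_2\|_F^2$ and variance at most $4kl+4\mu$. Moreover, if $|S|=k$ and $y_j$ is the $j$th column of $\mathbf Y$, then*

$$\operatorname{Var}\xi_j(S)\le4+4c_j(S)/\sqrt k,\qquad N^{-1}\mathbb E\|\mathbf X_S'y_j\|^2\le2k+c_j(S)\sqrt k.$$

**Proof.** For centered $(X,Y)$ and any matrix $A$,

$$\operatorname{Var}(X'AY)=\operatorname{tr}(A'\Sigma_1A\Sigma_2)+\operatorname{tr}((A\Sigma')^2)\le2\|A\|_F^2.$$

View $N^{-1/2}P_1\mathbf X'\mathbf YP_2$ as a vector in a space of dimension $kl$. It has a variance matrix $\Omega\preceq2I$ and a mean $\theta$ with $\|\theta\|^2=\mu$. Its inner product with an independent copy has variance $\operatorname{tr}\Omega^2+2\theta'\Omega\theta\le4kl+4\mu$. Its mean squared norm is at most $2kl+\mu$. Coordinate projections give the last two bounds. ∎

Define $\phi_k(x)=\min(x^2,|x|\sqrt k,N)$.

**Lemma A.4.** *Under Assumption 3.1, the following statements hold for $|S|=k$.*

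*(1) The function $f_k$ is nondecreasing and $C^2$. It satisfies $|f_k|\le\phi_k$, $|f_k'(x)|\le C|x|$ and $|f_k''|\le C$. Also, $f_k(x)\ge\phi_k(x)/3$ for $x\ge2\tau_k$.*

*(2) $\mathbb P(|\xi^\circ(S)|\ge x)\le4e^{-\phi_k(x)/64}$ for $x\ge0$.*

*(3) If $\tau_k^2\le\min(k,N)$, then $\mathbb EV(S)\le8(e+x_k)^{-2}$.*

**Proof.** For (1), let $u(x)=x^{-2}+(x\sqrt k)^{-1}+N^{-1}$ on $x>0$. Then $1/u$ is increasing and $\phi_k/3\le1/u\le\phi_k$. Since $|u'|\le2u/x$ and $|u''|\le6u/x^2$, we have $|(1/u)'|\le2x$ and $|(1/u)''|\le14$. The first two derivatives of $\chi(x/\tau_k)$ are bounded by $C/x$ and $C/x^2$. The product rule gives (1).

For (2), let $\lambda_i\le1$ be the eigenvalues of $\operatorname{Var}(X_S)$. Then $\xi^\circ(S)$ has the law of $N^{-1}\|g\|\|\tilde g\|R$. Here $R=k^{-1/2}\sum_i\lambda_i\zeta_i\tilde\zeta_i$, with independent standard normal $\zeta_i,\tilde\zeta_i$. For $|t|\le\sqrt k/2$,

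$$\mathbb Ee^{tR}=\prod_i(1-t^2\lambda_i^2/k)^{-1/2}\le e^{t^2}.$$

Thus $\mathbb P(|R|\ge y)\le2\exp\{-\min(y^2,y\sqrt k)/4\}$. Also, $\mathbb P(\|g\|>2\sqrt N)\le e^{-N/2}$. Taking $y=x/4$ proves (2).

For (3), let $\phi=\phi_k(\xi^\circ(S))$. Part (2) gives $\mathbb P(\phi\ge u)\le4e^{-u/64}$ for all $u\ge0$. If $f_k(\xi^\circ(S))\ne0$, then $\phi\ge\tau_k^2$. Integrating the tail yields

$$\mathbb EV(S)\le\mathbb E\big[e^{\phi/128}\mathbb I(\phi\ge\tau_k^2)\big]\le8e^{-\tau_k^2/128}=8(e+x_k)^{-2}.\qquad∎$$

The last lemma controls the columns with small signal under an arbitrary alternative.

**Lemma A.5.** *Suppose Assumption 3.1 holds, $|S|=k\le N^2$ and $1\le h\le\sqrt k$. Let $r\in\{1,2\}$, and let $f$ be odd and $C^2$ with $|f'(x)|\le C|x|^r$ and $|f''(x)|\le C|x|^{r-1}$. If $c_j(S)\le h$ for all $j\in J$, then*

$$\mathbb E\Big|\sum_{j\in J}f(\xi_j(S))\Big|\le Ch^r\Big(\sum_{j\in J}c_j(S)+\sqrt{|J|}\Big).$$

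**Proof.** We drop the argument $S$. Let $\mathcal F$ be generated by $(\mathbf X_S,\tilde{\mathbf X}_S)$, and put $A=\mathbf X_S\tilde{\mathbf X}_S'/(N\sqrt k)$, so that $\xi_j=y_j'A\tilde y_j$.

We first bound the conditional variance. By independence of the two samples and Lemma A.3,

$$\mathbb E\|A\tilde y_j\|^2\le(Nk)^{-1}\mathbb E\|\tilde{\mathbf X}_S'\tilde y_j\|^2\le3.$$

The same bound holds for $A'y_j$, and $\mathbb E\xi_j^2\le Ch^2$. Given $\mathcal F$, the vector $(y_j,\tilde y_j)_{j\in J}$ is normal with variance matrix $\preceq I$. Hence (F2), Hölder's inequality and (F1) give

$$\mathbb E\operatorname{Var}\Big(\sum_{j\in J}f(\xi_j)\,\Big|\,\mathcal F\Big)\le\sum_{j\in J}\mathbb E\big[f'(\xi_j)^2(\|A\tilde y_j\|^2+\|A'y_j\|^2)\big]\le Ch^{2r}|J|.\tag{A.1}$$

Next we bound the conditional mean of one term. Let $\Omega=\operatorname{Var}(X_S)$ and $\sigma=(\sigma_{ij})_{i\in S}$, so that $N\|\sigma\|^2=c_j\sqrt k$. Write $y_j=\mathbf X_S\Omega^{-1}\sigma+\epsilon$, where $\epsilon$ is independent of $\mathcal F$. Put

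$$v=N^{-1/2}\mathbf X_S'\mathbf X_S\Omega^{-1}\sigma,\qquad w=N^{-1/2}\mathbf X_S'\epsilon,$$

and define $\tilde v,\tilde w$ from the second sample. Direct calculation gives

$$\mathbb Evv'=(N+1)\sigma\sigma'+(\sigma'\Omega^{-1}\sigma)\Omega,\qquad \mathbb Eww'\preceq I_k.$$

Since $\sqrt k\le N$, it follows that $\|\mathbb Evv'\|_F\le(2+\kappa)c_j\sqrt k$ and $\|\mathbb Eww'\|_F\le\sqrt k$.

For $s,t\in[0,1]$, let $\zeta(s,t)=k^{-1/2}(sv+w)'(t\tilde v+\tilde w)$, so that $\zeta(1,1)=\xi_j$. Independent random vectors $u_1,u_2$ satisfy $\mathbb E(u_1'u_2)^2\le\|\mathbb Eu_1u_1'\|_F\|\mathbb Eu_2u_2'\|_F$. Therefore

$$\|\zeta\|_{L^2}\le Ch,\qquad \|\partial_s\zeta\|_{L^2}+\|\partial_t\zeta\|_{L^2}\le C\sqrt{hc_j},\qquad \|\partial_s\partial_t\zeta\|_{L^2}\le Cc_j.\tag{A.2}$$

Given $\mathcal F$, the vectors $v,\tilde v$ are fixed, while $w,\tilde w$ are independent and symmetric. As $f$ is odd, $\mathbb E[f(\zeta(s,t))\mid\mathcal F]=0$ when $s=0$ or $t=0$. Consequently,

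$$\mathbb E[f(\xi_j)\mid\mathcal F]=\int_0^1\!\!\int_0^1\mathbb E\big[f'(\zeta)\,\partial_s\partial_t\zeta+f''(\zeta)\,\partial_s\zeta\,\partial_t\zeta\,\big|\,\mathcal F\big]\,ds\,dt.$$

By (A.2), Hölder's inequality and (F1), the $L^1$ norm of this variable is at most $Ch^rc_j$. Summing over $j$ and using (A.1) proves the lemma. ∎

## B Proof of main results

Except in Theorem 3.4(2), $\min(n,p)$ is taken sufficiently large.

### Proof of Theorem 3.1

If $p>n^3$, we use only the first $n^3$ coordinates of each vector and let the others be independent noise. In both dimensions $\psi=n$. We may thus assume $p\le n^3$. Then $p^{1/3}\le m\le p^{1/2}$, $1\le L\le\log p$ and $\psi\le m$.

*The prior.* Choose $\varepsilon\in(0,1/2]$ with $\delta:=K_0\varepsilon^2\le1/20$. Set

$$k=\lceil p/m\rceil,\qquad l=\max\big\{2k,\lceil\sqrt{pm/L}\rceil\big\},\qquad \rho^2=\varepsilon m/n,\qquad \eta=m^2/p\le1.$$

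Then $l\le p$, and

$$k\le2p^{2/3},\qquad k^2/p\le4/\eta,\qquad m^2k/l^2\le2L.\tag{B.1}$$

Independently draw a uniform $k$-subset $S$ of $[p]$, a uniform $l$-subset $J$ of $[p]$, and a Haar matrix $U\in SO(l)$. Let $E_S$ and $E_J$ be the $p\times k$ and $p\times l$ coordinate embeddings. Define

$$\Sigma=\rho\,E_S\,(I_k\ \ 0)\,U\,E_J'.\tag{B.2}$$

Since $\|\Sigma\|=\rho<1$, this defines a normal law with $\Sigma_1=\Sigma_2=I_p$.

Let $\mathcal E$ be the event that every column of $(I_k\ \ 0)U$ has squared norm at most $4k/l$. By (F5), $\mathbb P(\mathcal E^c)\le le^{-k/2}\to0$. The prior is the law of $\Sigma$ given $\mathcal E$.

*The signal.* Let $w=1_S/\sqrt k+1_J/\sqrt l$, where $1_S,1_J$ are indicator vectors. Then $2\le\|w\|^2\le4$, and $\|\Sigma\|_F^2=k\rho^2$. Approximating $w$ by positive vectors gives

$$D(\mathcal W_{\rm diag})\ge\frac{\sum_{i,j}w_iw_j\sigma_{ij}^2}{\|w\|^2}\ge\frac{\rho^2}{4}\sqrt{\frac kl}.\tag{B.3}$$

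If $l=2k$, then $m\sqrt{k/l}=m/\sqrt2$. Otherwise $l\le2\sqrt{pm/L}$, and $m\sqrt{k/l}\ge(pmL)^{1/4}/\sqrt2$. In both cases $nD(\mathcal W_{\rm diag})\ge\varepsilon\psi/6$.

*The second moment.* Let tildes denote an independent copy of the unconditioned construction. The determinant in Lemma A.1 is positive, so the second moment under the prior is at most

$$\mathbb P(\mathcal E)^{-2}\,\mathbb E\big[\mathbb I(\tilde{\mathcal E})\det(I_p-\Sigma\tilde\Sigma')^{-n}\big].\tag{B.4}$$

With $A=\rho E_J'\tilde\Sigma'E_S(I_k\ \ 0)$, we have

$$\det(I_p-\Sigma\tilde\Sigma')=\det(I_l-UA),\qquad \operatorname{rank}A\le k<l,\qquad \|A\|\le\rho^2.\tag{B.5}$$

Put $q_j=\rho^{-2}\sum_{i\in S}\tilde\sigma_{ij}^2$, $q_*=\max_jq_j$ and $\nu=|S\cap\tilde S|$. These quantities do not depend on $(J,U)$. They satisfy $\sum_{j=1}^pq_j=\nu$ and $\|A\|_F^2=\rho^4\sum_{j\in J}q_j$.

Let $\gamma=\delta m^2/l$. We average over $U$ by Lemma A.2, and then over $J$ by (F6). Using $e^x-1\le xe^x$, we get

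$$\mathbb E_{J,U}\det(I_l-UA)^{-n}\le\mathbb E_J\exp\Big(\gamma\sum_{j\in J}q_j\Big)\le\exp(\delta\eta\nu e^{\gamma q_*})=:\Xi.$$

On $\tilde{\mathcal E}$, (B.1) gives $\gamma q_*\le8\delta L\le L$. Since $\eta e^L\le e+\log p\le2\log p$, we obtain

$$\Xi\le p^{\nu/10}\quad\text{on }\tilde{\mathcal E}.\tag{B.6}$$

Let $r=\lceil k/L\rceil\le2k/L$. We bound $\mathbb E[\mathbb I(\tilde{\mathcal E})\Xi]$ on three events that cover the sample space.

(i) Suppose $q_*\le4r/l$. Then $\gamma q_*\le16\delta\le1$. By (F6) and (B.1), this event contributes at most

$$\mathbb Ee^{e\delta\eta\nu}\le\exp\Big\{\frac{k^2}{p}(e^{e\delta\eta}-1)\Big\}\le e^{8e\delta}.$$

(ii) Suppose $q_*>4r/l$ and $\nu\le r/\log p$. Given $(S,\tilde S,\tilde J)$, each $q_j$ with $j\in\tilde J$ is a sum of $\nu\le r$ squared coordinates of a uniform unit vector. The other $q_j$ vanish. By (F5) and (B.6), the contribution is at most $le^{-r/2}e^{r/10}$, which tends to zero.

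(iii) Suppose $\nu>r/\log p$. For every integer $i>r/\log p$,

$$\mathbb P(\nu=i)\le\binom ki\Big(\frac kp\Big)^i\le\Big(\frac{ekL\log p}{p}\Big)^i\le p^{-i/5}.$$

By (B.6), the contribution is at most $\sum_{i\ge1}p^{-i/10}$, which tends to zero.

Thus (B.4) is at most $e^{8e\delta}+o(1)$, uniformly in $n$. For small $\varepsilon=\varepsilon(\beta)$ this is below $1+\beta^2$. Lemma A.1 then bounds the average power by $\alpha+\beta$, and the theorem follows with $c=\varepsilon/6$. ∎

### Proof of Corollary 3.1

Here $p\le n^3$ and $\psi=(pmL)^{1/4}$ eventually. Take any realization of (B.2) in $\mathcal E$, and let $W=\operatorname{diag}(w)$ with $w$ as above. Since $w_i\le2/\sqrt k$, we have $\operatorname{tr}W^4\le16/k\to0$, while $\operatorname{tr}W^2\in[2,4]$. The column bound in $\mathcal E$ gives

$$\sum_{i,j}w_iw_j\sigma_{ij}^2\le16\rho^2\sqrt{k/l}\le C\psi/n\to0,$$

$$n\sum_{i,j}w_i^2w_j^2\sigma_{ij}^2\le64n\rho^2/l\le64\sqrt{mL/p}\to0.$$

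Add a sufficiently small multiple of $I_p$ to $W$, and rescale so that $\operatorname{tr}W^2\to\infty$. Then (2.1) holds, and $nD(W)\to\infty$ by (B.3). The result follows from (2.2). ∎

### Proof of Theorem 3.2

If $\psi=n$, the power statement is empty for $C>1$, by (3.1). Suppose therefore that $\psi<n$. Then $\psi^4=pmL$ and $m\ge p^{1/3}$.

We claim that $p\log p\le5\psi^3$. If $m\ge p^{2/5}$, then $\psi^3\ge p^{21/20}$. Otherwise $m=n>\psi$ and $L\ge(\log p)/5$, so that $\psi^4\ge p\psi(\log p)/5$. The claim holds in both cases. It follows that

$$k_1\log p\le10\psi^2,\qquad k_0\le k_1\le\min(N^2,p/2).\tag{B.7}$$

Moreover, $\tau_k^2=O(\log p)=o(\min(k,N))$ uniformly over $k_0\le k\le k_1$.

*Level.* Under $\mathcal H_0$, Lemma A.3 gives $\mathbb E|\sum_{i,j}Z_{ij}|\le2p$. When $p\le N^2$, Lemma A.5 with $h=1$ gives $\mathbb E|\sum_j\xi_j([p])^3|\le C\sqrt p$. For large $K=K(\alpha,\kappa)$, rules (R1) and (R2), in both orientations, thus reject with total probability at most $\alpha/2$.

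For (R3), fix $(S,J)$ and let $F=\sum_{j\in J}f_k(\xi_j(S))$. Condition on $(\mathbf X,\tilde{\mathbf X})$, which is independent of $(\mathbf Y,\tilde{\mathbf Y})$. Each $\xi_j(S)$ then has the symmetric law of $(\Sigma_2)_{jj}\,\xi^\circ(S)$, and $(\Sigma_2)_{jj}\le1$.

Since $\Sigma_2\preceq I_p\preceq\kappa\operatorname{diag}(\Sigma_2)$, (F3) applies to the vectors $(y_j,\tilde y_j)$. For $\lambda\in[0,1]$ we have $\cosh(\lambda x)-1\le\lambda^2(\cosh x-1)$. With the monotonicity of $f_k$, this yields

$$\mathbb E\big[e^{\lambda F/(128\kappa)}\mid\mathbf X,\tilde{\mathbf X}\big]\le\{1+\lambda^2V(S)\}^{|J|/\kappa}\le e^{\lambda^2|J|V(S)}.$$

Take $\lambda^2=\min\{1,H_k/(|J|V(S))\}$. By Markov's inequality, this pair $(S,J)$ rejects with probability at most $e^{-H_k}=p^{-3k}$. There are at most $p^{2k}$ pairs for each $k$ and each orientation. So (R3) rejects with probability $o(1)$, and $\Psi_n$ has level $\alpha$.

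*Power.* Fix a distribution at which the power is less than $1-\beta$. Each single rejection event in (R1)–(R3) then has probability less than $1-\beta$. We deduce in four steps that $\|M\|\le C\psi$.

*Step 1: row and column sums.* Let $s_1,\ldots,s_p$ be either the row sums or the column sums of $M$. We show that

$$s_j\le N,\qquad\sum_js_j\le Cp,\qquad\sum_js_j^3\le Cpm^2.\tag{B.8}$$

The first bound follows from $\|\Sigma\|\le1$. The second follows from (R1), Lemma A.3 and Chebyshev's inequality. If $p>N^2$, then $N\le m$, and the first two bounds imply the third.

Now let $p\le N^2$, so that $m^2=p$. By symmetry, consider the column sums. Write $\xi_j=\xi_j([p])$ and $c_j=s_j/\sqrt p$, so that $\sum_jc_j\le C\sqrt p$.

For $c_j\ge1$, Lemma A.3 and (F1) give $\mathbb E|\xi_j^3-c_j^3|\le Cc_j^{5/2}$. Hence, for a large constant $h$, Markov's inequality gives

$$\sum_{c_j>h}\xi_j^3\ge\frac12\sum_{c_j>h}c_j^3$$

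with probability at least $1-\beta/2$. By Lemma A.5, $|\sum_{c_j\le h}\xi_j^3|\le C\sqrt p$ with probability at least $1-\beta/2$.

Since (R2) has probability less than $1-\beta$, we must have $\sum_{c_j>h}c_j^3\le C\sqrt p$. Also, $\sum_{c_j\le h}c_j^3\le h^2\sum_jc_j\le C\sqrt p$. Thus $\sum_js_j^3\le Cp^2$, which proves (B.8).

*Step 2: the inequality implied by the scan.* Fix $(k,S,J)$ as in (R3), and write $\xi_j=\xi_j(S)$ and $c_j=c_j(S)$. For $c\ge4\tau_k$ and every real $x$,

$$f_k(x)\ge\phi_k(c)\Big\{\frac1{12}-\frac{5(x-c)^2}{c^2}\Big\}.\tag{B.9}$$

Indeed, if $x\ge c/2$, then $f_k(x)\ge\phi_k(c/2)/3\ge\phi_k(c)/12$. If $x<c/2$, then $|x|\le|x-c|$ and $c\le2|x-c|$. In that case

$$|f_k(x)|\le\phi_k(c)\max(1,x^2/c^2)\le4\phi_k(c)(x-c)^2/c^2,$$

and $1/12\le(x-c)^2/c^2$, which again gives (B.9).

Let $h=C_1\tau_k$ for a large constant $C_1\ge4$. Then $1\le h\le\sqrt k$. For $c_j>h$, Lemma A.3 gives $\mathbb E(\xi_j-c_j)^2/c_j^2\le8/h$. Apply Markov's inequality together with (B.9), Lemma A.5 and Lemma A.4(3), respectively. Each of the following then holds with probability at least $1-\beta/3$:

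$$\sum_{j\in J:\,c_j>h}f_k(\xi_j)\ge\frac1{24}\sum_{j\in J:\,c_j>h}\phi_k(c_j),$$

$$\Big|\sum_{j\in J:\,c_j\le h}f_k(\xi_j)\Big|\le C\tau_k\Big(\sum_{j\in J:\,c_j\le h}c_j+\sqrt{|J|}\Big),$$

$$V(S)\le C(e+x_k)^{-2}.$$

The pair $(S,J)$ must fail to reject somewhere on the intersection of these events. For $c_j\le h$ we also have $\phi_k(c_j)\le hc_j$ and $c_j\le C_1\min(c_j,\tau_k)$. Therefore

$$\sum_{j\in J}\phi_k(c_j)\le C\Big\{\tau_k\sum_{j\in J}\min(c_j,\tau_k)+\tau_k\sqrt{|J|}+\frac{\sqrt{|J|k\log p}}{e+x_k}+k\log p\Big\}.\tag{B.10}$$

*Step 3: the sum of the $c_j(S)^2$.* By (B.8), $c_j\sqrt k\le N$. Hence $\phi_k(c_j)=c_j^2$ if $c_j\le\sqrt k$, and $\phi_k(c_j)=c_j\sqrt k>k$ otherwise.

For $|J|=k$, the right side of (B.10) is at most $Ck\log p$. As $k\ge\log^2p$, fewer than $k$ indices can have $c_j>\sqrt k$. They therefore lie in a single set $J$ of size $k$. By (B.8), the largest column sum satisfies

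$$s_{\max}\le C(pm^2)^{1/3}\le C\sqrt{pm}\,p^{-1/12}.$$

Consequently,

$$\sum_{c_j>\sqrt k}c_j^2\le\frac{s_{\max}}k\sum_{c_j>\sqrt k}\phi_k(c_j)\le C\sqrt{pm}\,p^{-1/12}\log p.\tag{B.11}$$

Put $k_*=p/m$ and $\omega_k=\min\{(k_*/k)^{1/2},(k/k_*)^{1/6}\}$. Applying (B.8) to the row sums, together with Hölder's inequality, gives

$$\sum_{j=1}^pc_j\le Ck^{-1/2}\min\{p,\ k^{2/3}(pm^2)^{1/3}\}=C\sqrt{pm}\,\omega_k.$$

Insert this into (B.10) with $J=[p]$, add (B.11), and use $m\ge p^{1/3}$. For $k_0\le k\le k_1$ we obtain

$$\mathcal B_k:=\max_{|S|=k}\sum_{j=1}^pc_j(S)^2\le C\sqrt{pm}\Big\{\tau_k\omega_k+\frac{\sqrt{x_k}}{e+x_k}+p^{-1/12}\log p\Big\}+Ck\log p.\tag{B.12}$$

For $k<k_0$, enlarge $S$ to size $k_0$. Since $M$ is nonnegative, $\mathcal B_k\le k_0\mathcal B_{k_0}$. As $k_*\ge\sqrt p$ and $m\ge p^{1/3}$, (B.12) then gives $\mathcal B_k\le\sqrt{pm}\,p^{-1/13}$.

Let $\mathcal D$ be the set of powers of two in $[1,k_1]$. We have $\tau_k^2\le256\{L+\log_+(k/k_*)\}$, and $\omega_k$ decays geometrically on both sides of $k_*$. Hence $\sum_{k\in\mathcal D}\tau_k\omega_k\le C\sqrt L$. In the same way, $\sum_{k\in\mathcal D}\sqrt{x_k}/(e+x_k)\le C$. Together with (B.7), this gives

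$$\sum_{k\in\mathcal D}\mathcal B_k\le C(\sqrt{pmL}+k_1\log p)\le C\psi^2.\tag{B.13}$$

*Step 4: the spectral norm.* Let $u\in\mathbb R^p$ be a nonnegative unit vector with at most $k_1$ nonzero entries. Order its entries as $u_{(1)}\ge\cdots\ge u_{(p)}$. For $k\in\mathcal D$, let $S_k$ contain the indices of ranks $k,\ldots,2k-1$. Then $u\le\sum_{k\in\mathcal D}u_{(k)}1_{S_k}$ entrywise, and $\sum_{k\in\mathcal D}ku_{(k)}^2\le2$. Nonnegativity of $M$ and (B.13) give

$$\|M'u\|\le\sum_{k\in\mathcal D}u_{(k)}\sqrt{k\mathcal B_k}\le\Big(2\sum_{k\in\mathcal D}\mathcal B_k\Big)^{1/2}\le C\psi.$$

So any $k_1$ rows of $M$ form a matrix of norm at most $C\psi$. By symmetry, so do any $k_1$ columns.

Remove the $k_1$ rows and the $k_1$ columns with the largest sums. By (B.8), every remaining row and column has sum at most $Cp/k_1\le C\psi$. The spectral norm of a nonnegative matrix is at most its largest row or column sum. The remaining matrix thus has norm at most $C\psi$, and the triangle inequality gives $\|M\|\le C\psi$.

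Since $N\ge n/5$, this proves the power statement. The statement about the cost follows from (3.1) and Theorem 3.1. ∎

### Proof of Theorem 3.3

Let $\Pi=1_p1_p'/p$. Up to scale, the members of $\mathcal W_{\rm ex}$ are $W=I_p+t\Pi$ with $t\ge0$. They satisfy $\|W\|_F^2\ge\max(p,t\sqrt p,t^2)$. Expanding the numerator of $D(W)$ gives

$$D(\mathcal W_{\rm ex})\le\kappa^2\sum_{P_1,P_2\in\{I_p,\Pi\}}\frac{\|P_1\Sigma P_2\|_F^2}{\sqrt{\operatorname{tr}P_1\operatorname{tr}P_2}}.$$

Reject if one of the four statistics $T(P_1,P_2)$ exceeds $4\sqrt{\operatorname{tr}P_1\operatorname{tr}P_2/\alpha}$. By Lemma A.3 and Chebyshev's inequality, this test has level $\alpha$. It has power at least $1-\beta$ when $nD(\mathcal W_{\rm ex})\ge C$.

For the lower bound, take $\Sigma_1=\Sigma_2=I_p$ and $\Sigma=\rho\Pi$ with $\rho^2=\varepsilon/n$. Letting $t\to\infty$ shows that $nD(\mathcal W_{\rm ex})\ge\varepsilon$. The second moment is $(1-\varepsilon/n)^{-n}\le e^{2\varepsilon}$, so Lemma A.1 applies for small $\varepsilon$.

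Next, every $W$ satisfies $\operatorname{tr}(W\Sigma W\Sigma')\le\|W\|_F^2\|\Sigma\|^2$. Hence $D(\mathcal W_{\rm all})\le\kappa^2\min(1,\|\Sigma\|_F^2)$. By Lemma A.3, rule (R1) has power at least $1-\beta$ when $nD(\mathcal W_{\rm all})\ge Cp$. No distribution has $nD(\mathcal W_{\rm all})>\kappa^2n$. This proves the upper bound.

For the lower bound, take $\Sigma_1=\Sigma_2=I_p$ and $\Sigma=\rho uu'$. Here $u$ is uniform on $\{\pm p^{-1/2}\}^p$, $\rho^2=\varepsilon\min(1,p/n)$ and $\varepsilon\le1/8$. Then $D(I_p+tuu')\to\rho^2$ as $t\to\infty$. The even moments of $\sqrt p\,u'\tilde u$ are at most those of a standard normal variable. Therefore

$$\mathbb E\{1-\rho^2(u'\tilde u)^2\}^{-n}\le\mathbb Ee^{2\varepsilon p(u'\tilde u)^2}\le(1-4\varepsilon)^{-1/2}.$$

Lemma A.1 with small $\varepsilon$ finishes the proof. ∎

### Proof of Theorem 3.4

For (1), if $N<\sqrt p$, then (3.1) shows that the alternative is empty for large $C$. Otherwise, reject when some row or column sum of $Z$ exceeds $16\sqrt{p\log p}$.

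Under $\mathcal H_0$, $|\xi_j([p])|$ is stochastically smaller than $|\xi^\circ([p])|$. By Lemma A.4(2) and a union bound, the size is at most $8p^{-3}$. Under an alternative, some row or column sum of $M$ is at least $\|M\|\ge\kappa^{-2}ND(\mathcal W_{\rm diag})$. Lemma A.3 and Chebyshev's inequality give the power bound.

For (2), use (B.2) without conditioning, with

$$k=\lceil\sqrt p\rceil,\qquad l=2k,\qquad n\rho^2=\varepsilon\min(n,d^{-3/2}\sqrt p).$$

The signal bound follows from (B.3).

Let $\Lambda_\Sigma^{(q)}$ be the Hermite component of degree $q$ of $\Lambda_\Sigma$. Multiply the data by $s\in[0,1]$ and add independent normal noise of variance $1-s^2$. This replaces $\Sigma$ by $s^2\Sigma$, and it multiplies the component of degree $q$ by $s^q$. By Lemma A.1,

$$\sum_{q\ge0}s^q\,\mathbb E_0\Lambda_\Sigma^{(q)}\Lambda_{\tilde\Sigma}^{(q)}=\det(I_p-s^2\Sigma\tilde\Sigma')^{-n}.$$

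Let $A$ be as in (B.5), and let $a_q$ be the coefficient of $t^q$ in $\mathbb E_U\det(I_l-tUA)^{-n}$. Projecting the mixture likelihood ratio onto degrees $1,\ldots,d$ and using the Cauchy–Schwarz inequality, we get

$$(\mathbb E_\pi T-\mathbb E_0T)^2\le\operatorname{Var}_0(T)\sum_{1\le q\le d/2}\mathbb Ea_q.\tag{B.14}$$

Put $\Gamma=K_0n^2\|A\|_F^2/l+4\rho^4$. On the complex disc $|t|\le\Gamma^{-1/2}$ we have $\|tA\|\le1/2$, and Lemma A.2 gives $|\mathbb E_U\det(I_l-tUA)^{-n}|\le e$. Cauchy's estimate yields $|a_q|\le e\Gamma^{q/2}$.

Given the four index sets, $\rho^{-4}\|A\|_F^2$ is a sum of $|S\cap\tilde S|\,|J\cap\tilde J|$ squared entries of $\tilde U$. Each has $L^d$ norm at most $2d/l$, because

$$\mathbb E\tilde U_{11}^{2d}=\frac{(2d-1)!!}{l(l+2)\cdots(l+2d-2)}.$$

The two overlaps are independent. By (F6), $\mathbb Ee^{|S\cap\tilde S|}$ and $\mathbb Ee^{|J\cap\tilde J|}$ are bounded by an absolute constant, so each overlap has $L^d$ norm at most $Cd$. Minkowski's inequality now gives

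$$\|\Gamma\|_{L^d}\le Cn^2\rho^4d^3/l^2+4\rho^4\le C\varepsilon^2,$$

with $C$ absolute. Hence $\mathbb E|a_q|\le e(C\varepsilon)^q$ for $q\le d/2$. For small $\varepsilon_0$, the sum in (B.14) is at most $C\varepsilon$, which proves (2). ∎
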